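# A Square-Root Law for Timely Offloading to a Shared Mobile Edge Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that processes its status updates locally can escape a slow computation by aborting it and sending a fresh update to a mobile edge cloud (MEC). When devices share the MEC, their requests conflict. We consider $N$ independent devices, each with i.i.d. local service times from its own known but arbitrary distribution. A central scheduler controls $M$ edge servers, each of which processes an update in one slot. Let $\Delta_i^*(p)$ be the least average age of information of device $i$ when it has a private MEC and uses it in at most a fraction $p$ of the slots. We prove that whenever $p_1+\dots+p_N\le M$, a single policy gives every device an average age of at most $\Delta_i^*(p_i)+C\sqrt{\Delta_i^*(p_i)/M}$, where $C$ is an absolute constant. With a converse, this determines the whole region of achievable ages up to the square-root term. For every $M$, there are service distributions for which that term is unavoidable.

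## I. Introduction

A Mobile Edge Cloud (MEC) lets vehicles, cameras and sensors evaluate machine learning models faster than their own processors can. Its help matters most when a local evaluation runs long and the last result is becoming stale. Staleness is measured by the age of information (AoI) [2].

Sathyavageeswaran et al. [1] introduced a model in which one device may abort local processing and offload a fresh update. For geometric service times they proved that an age-threshold policy, with a threshold depending on the elapsed service, is optimal. They left multiple users, multiple edge servers and contention to future work. The difficulty with sharing is that a device needs the MEC at unpredictable times. Reserved slots mostly come at the wrong moment, while a common queue lets each device be delayed by all the others.

Preemption and server selection for a single source have been studied in [3]–[5]. For many users without local processing, Kadota et al. [6] prove multiplicative guarantees on the weighted age. Sun et al. [7] schedule local and edge computation and compare their policy with a lower bound by simulation. Chen et al. [8] give an index policy for offloading that is asymptotically optimal, under a global attractor assumption, as users and servers grow in proportion. Our problem is also a restless bandit [9]. For fully heterogeneous arms, Zhang et al. [10] obtain an $O(1/\sqrt N)$ gap in the reward averaged over arms, assuming bounded rewards, bounded mixing times and a budget proportional to $N$. With one server and many devices, all three assumptions can fail. None of these results bounds what each individual device loses by sharing.

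In this work, we show that a device whose private-MEC age is $\Delta$ need only lose $O(\sqrt{\Delta/M})$ slots. This holds for all devices at once, even at full load, and the constant does not depend on $N$ or on the service distributions (Theorem 1). The order is the best possible over all distributions (Theorem 3). The proof has two parts. First, near-optimal single-device policies can be chosen so that their requests are not bursty. Second, renewal request streams that are not bursty can share one server so that each waits about the square root of *its own* mean request interval (Theorem 2).

Our scheduler follows a simulated processor-sharing queue. The idea of emulating an insensitive queueing network comes from Shah et al. [11], and simulated copies of arms are used by Hong et al. [12]. We combine two such queues through a leaky bucket [13].

## II. System Model and Problem Formulation

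**Notation.** We write $x^+=\max(x,0)$, $x^-=(-x)^+$ and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The symbol $C$ denotes an absolute constant and $C_K$ a constant depending only on $K$. Both may change from line to line.

### A. Devices and the Shared MEC

Time is divided into slots $n=0,1,\dots$. Each of the $N$ devices has a generate-at-will source, a local server and a monitor. The local service times of device $i$ are i.i.d. copies of $S_i\in\{1,2,\dots\}\cup\{\infty\}$, and devices are independent. The distributions are known, but a service time is revealed only as the service progresses.

At the start of a slot, a device has state $(a,z)$, where $a$ is the age at its monitor and $z$ is the service received by its current update. The initial state is $(1,0)$. Let $u_{i,n}=1$ if device $i$ offloads in slot $n$, and let $\mu_i(z)=\mathbb P(S_i=z+1\mid S_i>z)$. The next state is

$$
\begin{cases}
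(1,0)&\text{if }u_{i,n}=1,\\
(z+1,0)&\text{w.p. }\mu_i(z)\text{ if }u_{i,n}=0,\\
(a+1,z+1)&\text{w.p. }1-\mu_i(z)\text{ if }u_{i,n}=0.
\end{cases}
$$

A policy chooses actions from the observed history, possibly at random, subject to $\sum_i u_{i,n}\le M$ in every slot. The model of [1] has $N=M=1$ and constant $\mu_i(z)$.

### B. Problem Formulation

If $A_{i,n}$ is the age at the start of slot $n$, the average age and the frequency of MEC use are

$$
\Delta_i=\limsup_{t\to\infty}\frac1t\sum_{n<t}\mathbb E[A_{i,n}+1/2],
\qquad
\bar p_i=\limsup_{t\to\infty}\frac1t\sum_{n<t}\mathbb E[u_{i,n}].
$$

We call the sum of $A_{i,n}+1/2$ over a set of slots its *area*. Our goal is to describe the achievable vectors $(\Delta_1,\dots,\Delta_N)$.

Let $\Delta_i^*(p)$ be the infimum of $\Delta_i$ subject to $\bar p_i\le p$ when device $i$ is alone. This function is non-increasing and at least $3/2$. It is convex, since we can toss a coin between two policies at time zero. Periodic offloading shows that it is finite for $p>0$, so it is continuous there. A *share vector* is a vector $\mathbf p\ge0$ with $\sum_i p_i\le M$.

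Shares cannot simply be turned into reserved slots. Suppose $M=1$, and each $S_i$ is infinite with probability $1/N$ and equals $1$ otherwise. Offloading after any unsuccessful local slot gives $\Delta_i^*(1/N)\le2$. Round robin gives an age of order $N$, because with constant probability a device stalls in the first half of its period.

## III. Single-Device Policies

A *block* of length $t$ is a single-device policy for slots $0,\dots,t-1$ that always offloads in the last slot. Its frequency and age are the expected averages over these slots. A block starts and ends in state $(1,0)$, so blocks can be concatenated.

### A. An Outer Bound

**Lemma 1.** *For every policy there is a share vector $\mathbf p$ with $p_i\le\bar p_i$ and $\Delta_i\ge\Delta_i^*(p_i)$ for all $i$.*

*Proof.* Device $i$ can imitate the policy on its own by simulating the other devices. Stopping after $t$ slots and forcing a final offload gives a block with the same ages and at most one extra offload. Choose $t_j\uparrow\infty$ along which the block frequencies of all devices converge. The limit $\mathbf p$ is a share vector with $p_i\le\bar p_i$.

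For $j=1,2,\dots$, let device $i$ repeat its $j$th block until the elapsed time exceeds $jt_{j+1}^2$. An unfinished block of length $t$ has area at most $2t^2$, so it does not affect the limits. The resulting policy has frequency $p_i$ and age at most $\Delta_i$. ∎

### B. Renewal Rules

**Definition 1.** A *renewal rule* is a randomized stopping rule that starts in state $(1,0)$ and requests an offload at the start of its $T$th slot. We write $Q$ for the area of these $T$ slots, $m=\mathbb ET$ for its mean length, and $\delta=\mathbb EQ/m$ for its age.

**Lemma 2.** *For every device $i$, every $p\ge0$ and every $\eta>0$, there is a renewal rule such that $T$ has finite moments of all orders and*

$$
1/m\le p+\eta,\qquad \delta\le\Delta_i^*(p)+\eta,\qquad \mathbb ET^2\le6m^2 .
$$

*Proof.* Cut a near-optimal policy at a large time. This gives a block with frequency $f\in(0,p+\eta]$ and age $\delta_0\le\Delta_i^*(p)+\eta$.

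Divide the block into *rounds*, each ending with a delivery to the monitor. A round starts in some state $(Y,0)$. Its *timeout* $\tau\ge0$ is the number of slots for which the policy would keep the local update if it never finished. We may regard $\tau$ as drawn at the start of the round, independently of that update's service time $S$. The length of the round and the next initial age are

$$
L=\min(S,\tau+1),\qquad
Y'=\begin{cases}S&\text{if }S\le\tau,\\ 1&\text{if }S>\tau.\end{cases}
\tag{1}
$$

The area of the round is $YL+L^2/2$.

Let $\nu(y,\tau)$ be the expected number of rounds with the given values, normalized to total mass one. It has finite support. With $(Y,\tau)\sim\nu$ and $S$ independent,

$$
f=\frac{\mathbb P(S>\tau)}{\mathbb EL},\qquad
\delta_0=\frac{\mathbb E[YL+L^2/2]}{\mathbb EL}.
\tag{2}
$$

Also, $Y'$ has the same law as $Y$, because the block starts and ends at age one.

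Replace $\nu$ by the coupling of its marginals in which larger $Y$ is paired with smaller $\tau$. The joint law of $L$, $Y'$ and $\mathbf 1\{S>\tau\}$ is unchanged. Since $\mathbb E[L\mid\tau]$ is non-decreasing, the rearrangement inequality shows that $\mathbb E[YL]$ does not increase. Now draw every timeout from the new conditional law given $Y$. The initial ages then form a finite Markov chain, for which the law of $Y$ is invariant.

Let $m(y)$ be the expected number of slots from $(y,0)$ up to and including the next offload. Compare a start at $y>1$ with a start at $1$, using the same $S$. The timeout at $y$ is no larger. So either the first copy offloads in this round, no later than the second, or both copies finish locally and merge. Hence $m(y)\le m(1)=:m$.

Every state has positive invariant mass and is therefore recurrent. Since $f>0$, some state offloads with positive probability, and this leads to state $1$. Thus $m<\infty$, and $m(y)\le m$ makes the chain irreducible. Let $T$ be the time of the first offload from $(1,0)$. It has a geometric tail, and the renewal reward theorem and (2) give $m=1/f$ and $\delta\le\delta_0$.

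From any slot, the expected time to the next offload is at most the expected remainder of the round plus $m$. Averaging over slots gives

$$
\frac{\mathbb E[T(T+1)]}{2m}\le\frac{\mathbb E[L(L+1)]}{2\,\mathbb EL}+m\le\delta+m .
$$

If $\delta\le2m$, then $\mathbb ET^2\le6m^2$. Otherwise use the constant rule $T=\lceil m\rceil$, whose age is at most $1+\lceil m\rceil/2\le2m<\delta$. ∎

## IV. Virtual Queue Based Near-Optimal Policy

We now show that the outer bound is nearly achievable in every coordinate.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold in the model of Section II, for all $N$, $M$, service distributions and share vectors $\mathbf p$.*

*(a) With $\bar\Delta=\frac1N\sum_i\Delta_i^*(p_i)$, some policy satisfies*

$$
\frac1N\sum_i\Delta_i\le\bar\Delta+3\sqrt{\bar\Delta/M}+\frac1M .
$$

*(b) Some policy satisfies*

$$
\Delta_i\le\Delta_i^*(p_i)+C\sqrt{\Delta_i^*(p_i)/M}\qquad\text{for every }i .
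$$

For example, take positive weights $w_i$ summing to one and let $\Lambda=\inf_{\mathbf p}\sum_iw_i\Delta_i^*(p_i)$. By Lemma 1, part (b) and Jensen's inequality, the optimal weighted age lies between $\Lambda$ and $\Lambda+C\sqrt{\Lambda/M}$.

### A. Reduction to Request Streams

**Definition 2.** A *stream* is an i.i.d. sequence $T_1,T_2,\dots$ of positive integers with finite third moment. A *schedule* for $N$ independent streams serves at most one stream per slot, as follows.

1. Each stream is first served in a slot $\sigma_1$ chosen by the scheduler, with $\mathbb E\sigma_1^2<\infty$.
2. After its $k$th service, in slot $\sigma_k$, the stream makes a request at the start of slot $\sigma_k+T_k$. The scheduler learns $T_k$ only then.
3. The stream is next served in slot $\sigma_{k+1}=\sigma_k+T_k+W_k$, where $W_k\ge0$ is its *wait*.

We call the time from $\sigma_k$ to $\sigma_{k+1}$ cycle $k$. The *rate* of a nonnegative sequence $\xi_k$ is $\limsup_t t^{-1}\mathbb E\sum_{k:\sigma_k<t}\xi_k$. Let $\omega_i$ be the rate of $W_k^2$ for stream $i$.

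**Theorem 2.** *Suppose stream $i$ has mean $m_i$, and $\sum_i1/m_i\le1$.*

*(a) Some schedule has $\sum_i\omega_i\le2N$.*

*(b) If each stream $i$ has second moment at most $Km_i^2$, then some schedule has $\omega_i\le C_K$ for every $i$.*

Stream $i$ has about one cycle every $m_i$ slots, so part (b) says that its root-mean-square wait is $O(\sqrt{m_i})$. We prove Theorem 2 in the next two subsections.

*Proof of Theorem 1.* Fix a small $\eta>0$. Apply Lemma 2 to device $i$ with frequency $(1-\eta)p_i$ and tolerance $\eta/N$. The rules satisfy $\sum_i1/m_i\le M$. By continuity, their ages satisfy $\limsup_{\eta\to0}\delta_i\le\Delta_i^*(p_i)$.

After each offload, a device runs an independent copy of its rule. Once the rule makes its request, the device continues local processing until it is served.

Apply Theorem 2, with $K=6$, to the streams $MT_k$, and call the slots of that schedule sub-slots. Draw an independent $\phi$, uniform on $\{0,\dots,M-1\}$, and execute sub-slot $\sigma$ in slot $\lfloor(\sigma+\phi)/M\rfloor$. At most $M$ devices offload per slot. Sub-slot $\sigma_k+MT_k$ falls exactly in the slot in which the rule makes its request, so the policy is causal.

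Fix a device and put $\tilde W_k=W_k/M$. Conditionally on everything except $\phi$, its wait in slots is $\lfloor\tilde W_k\rfloor$ or $\lceil\tilde W_k\rceil$. This wait has mean $\tilde W_k$ and second moment at most $\tilde W_k^2+\tilde W_k$.

Let $\hat A_k$ be the age in the slot of the request. Age rises by at most one per slot, so a wait of $r$ slots adds area at most $(\hat A_k+1)r+r^2/2$. For the same reason, the age takes each of the values $1,\dots,\hat A_k$ while the rule runs. Hence $Q_k\ge\hat A_k(\hat A_k+2)/2$, which implies $(\hat A_k+3/2)^2\le25Q_k/6$. Averaged over $\phi$, the area of the cycle is therefore at most

$$
Q_k+\sqrt{25Q_k/6}\;\tilde W_k+\tilde W_k^2/2 .
$$

Cycles that start before slot $t$ have $\sigma_k<Mt$, and hence $T_1+\dots+T_{k-1}<t$. Sum over all $k$ with $\sigma_k<Mt$. Wald's identity and the elementary renewal theorem give $\mathbb E\sum Q_k\le\delta_it+o(t)$. By definition, $\mathbb E\sum\tilde W_k^2\le\omega_it/M+o(t)$. The slots before the first offload have finite expected area. The Cauchy–Schwarz inequality now yields

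$$
\Delta_i\le\delta_i+\sqrt{\frac{25\,\delta_i\,\omega_i}{6M}}+\frac{\omega_i}{2M}.
\tag{3}
$$

For (a), average (3) over $i$ and use Cauchy–Schwarz, $\sum_i\omega_i\le2N$ and $\sqrt{25/3}<3$. For (b), use $\omega_i\le C$ and $1/M\le\sqrt{\delta_i/M}$. In both cases the slack in the constants absorbs the error for small enough $\eta$. ∎

Device $i$ offloads with frequency at most $p_i+\eta$ under this policy. A per-use MEC price, as in [1], can therefore be included at arbitrarily small extra loss.

### B. Following a Virtual Queue

Fix a set $G$ of streams, a capacity $c\in(0,1]$ and *pads* $d_i\ge0$. The *virtual system* runs in continuous time. Stream $i$ alternates between *thinking*, for a time distributed as $T_1+d_i$, and *visiting* a processor-sharing queue with one unit of work. When the set of visitors is $B$, each is served at rate $c/|B|$. Put

$$
x_i=\frac1{c(m_i+d_i)},\qquad \rho=\sum_{i\in G}x_i .
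$$

We use the classical insensitivity theorem, in the form of [14, Theorem 2], which allows arbitrary distributions with finite means. It gives the following stationary law. The set $B$ has distribution

$$
\pi(B)\propto|B|!\prod_{i\in B}x_i .
\tag{4}
$$

Given $B$, all residual workloads and residual think times are independent and have their stationary-excess distributions. The balance condition required by that theorem is $\pi(B)/(m_i+d_i)=\pi(B\cup\{i\})\,c/(|B|+1)$ for $i\notin B$, and (4) satisfies it.

We start the virtual system in this law. For each stream, let $\alpha_k$ and $\beta_k$ be the arrival and departure times of its $k$th visit beginning after time zero, and let $V_k=\beta_k-\alpha_k$. The think time after that visit is the stream's actual value $T_k+d_i$. Earlier think times are simulated.

Suppose only certain slots are *free* for $G$, and the scheduler knows at the start of a slot whether it is free. In each free slot $n$, the *following schedule* serves the earliest unserved visit that arrived in $(0,n]$, if there is one.

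**Lemma 3.** *Suppose that, for every $h$, any $h$ consecutive slots contain at least $ch-b$ free slots, and that $d_i\ge b/c$ for all $i\in G$. Then the following schedule is causal and satisfies $\alpha_k\le\sigma_k<\beta_k+b/c$. The rate of $V_k^2$ for stream $i$ is at most $v_i:=\mathbb E[|B|\mathbf 1\{i\in B\}]/c$, and*

$$
\omega_i\le2\bigl(\sqrt{v_i}+d_i/\sqrt{m_i}\bigr)^2 .
\tag{5}
$$

*If $\rho<1$, then also*

$$
\mathbb P(|B|\ge k)\le\rho^k,\qquad v_i\le\frac{2}{m_i\,c^2(1-\rho)^2}.
\tag{6}
$$

*Proof.* For this paragraph, number the visits of all streams in order of arrival. Given visit $k$, let $j\le k$ be the last visit whose predecessors were all served before slot $\lceil\alpha_j\rceil$. Every free slot in $[\lceil\alpha_j\rceil,\sigma_k)$ serves one of the visits $j,\dots,k-1$, so

$$
c(\sigma_k-\lceil\alpha_j\rceil)-b\le k-j .
$$

Equal workloads leave a processor-sharing queue in order of arrival, so $\beta_k\ge\alpha_j+(k-j+1)/c$. Since $c\le1$, these two inequalities give $\sigma_k<\beta_k+b/c$.

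Return to a single stream. We have $\alpha_{k+1}=\beta_k+d_i+T_k>\sigma_k+T_k$. Each request is thus observed before the virtual arrival that it determines. The virtual system can therefore be simulated causally, and $W_k\ge0$.

The wait splits into two nonnegative terms:

$$
W_k=(\beta_k+d_i-\sigma_k)+(\sigma_{k+1}-\alpha_{k+1}).
$$

The two terms that involve $\sigma_k$, one from $W_{k-1}$ and one from $W_k$, add up to $V_k+d_i$. Hence $\omega_i$ is at most twice the rate of $(V_k+d_i)^2$. End terms are negligible because $V_k\le N/c$.

A visit receives one unit of work, so $\int_{\alpha_k}^{\beta_k}c\,|B(r)|^{-1}dr=1$. By Cauchy–Schwarz,

$$
V_k^2\le\frac1c\int_{\alpha_k}^{\beta_k}|B(r)|\,dr .
$$

Stationarity bounds the rate of the right side by $v_i$. Cycles occur at rate at most $1/m_i$, so Minkowski's inequality gives (5).

By (4), $\mathbb P(|B|=k)\propto k!\,e_k$, where $e_k$ is the $k$th elementary symmetric polynomial in the $x_i$. Since $(k+1)e_{k+1}\le\rho e_k$, the tail bound in (6) follows. Finally, (4) gives

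$$
\mathbb E[|B|\mathbf 1\{i\in B\}]\le x_i\,\mathbb E(|B|+1)^2\le 2x_i/(1-\rho)^2,
$$

which proves the bound on $v_i$. ∎

*Proof of Theorem 2(a).* Use all streams and all slots, with $c=1$ and $b=d_i=0$. Then $\rho\le1$. Newton's inequalities give $(k+1)e_{k+1}\le\rho e_k(N-k)/N$, so

$$
N\,\mathbb P(|B|=k+1)\le(N-k)\,\mathbb P(|B|=k).
$$

Multiplying by $k+1$ and summing gives $\mathbb E|B|^2+\mathbb E|B|\le N$. By (5), $\sum_i\omega_i\le2\sum_iv_i=2\,\mathbb E|B|^2\le2N$. ∎

### C. Fast and Slow Streams

A single virtual queue can impose waits of order $\sqrt N$ on every stream, which is too long for streams with small $m_i$. We give those streams priority. We also regulate them so that the remaining slots satisfy the hypothesis of Lemma 3.

*Proof of Theorem 2(b).* Order the streams so that $m_1\le\dots\le m_N$, and let $q_i=1/(m_i+\sqrt{m_i})\le1/2$. If $\sum_iq_i<1/4$, apply Lemma 3 to all streams with $c=1$, $b=0$ and $d_i=\sqrt{m_i}$. Then (5) and (6) give $\omega_i\le C$.

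Otherwise, let $j$ be the first index with $q:=q_1+\dots+q_j\ge1/4$. Then $q<3/4$. Call the streams in $F=\{1,\dots,j\}$ *fast* and the others *slow*, and put $\epsilon=m_j^{-1/2}\le1$. For $i\in F$ we have $1/m_i=q_i(1+m_i^{-1/2})\ge q_i(1+\epsilon)$. Therefore

$$
\sum_{i\notin F}\frac1{m_i}\le1-q-\frac\epsilon4 .
\tag{7}
$$

Apply Lemma 3 to $F$ with $c=1$, $b=0$ and $d_i=\sqrt{m_i}$. We call the slots of this schedule *virtual slots*. They are mapped to real slots as follows.

> **Algorithm 1.** Start with debt $D=0$. In each real slot:
>
> 1. If $D\le1+1/\epsilon$, execute the next virtual slot. Otherwise *pause* the fast schedule.
> 2. Set $u=1$ if a fast stream was served. Otherwise set $u=0$ and declare the slot free for the slow streams.
> 3. Replace $D$ by $(D+u-q)^+$.
>
> The slow streams follow their own virtual system, which runs in real time with $c=1-q$ and $d_i=12/\epsilon$.

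*Slow streams.* The debt never exceeds $2+1/\epsilon\le3/\epsilon$. So any $h$ consecutive real slots contain at most $qh+3/\epsilon$ fast services. Since $c>1/4$, Lemma 3 applies with $b=3/\epsilon$. By (7), $c(1-\rho)\ge\epsilon/4$. Slow streams have $m_i\ge\epsilon^{-2}$, so $v_i\le32$ and $d_i/\sqrt{m_i}\le12$. Thus $\omega_i\le C$.

*Fast streams.* Pauses only lengthen the real time between services, so the schedule remains causal. The real wait in cycle $k$ is the virtual wait plus the number $P_k$ of pauses in that cycle. Since $\rho=q<3/4$, the squared virtual waits have rate at most $C$ by (5) and (6). Real time is never behind virtual time, so it suffices to bound rates in virtual time. Lemma 4 below completes the proof. ∎

**Lemma 4.** *For every fast stream, the rate of $P_k^2$ in virtual time is at most $C_K$.*

The proof is in Appendix B and uses the arrival estimate of Appendix A.

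### D. Necessity of the Square-Root Term

**Theorem 3.** *Let $M\ge1$ and $s\ge20$ be integers. Consider $N=10sM$ identical devices with*

$$
\mathbb P(S=s)=\mathbb P(S=\infty)=\gamma,\qquad \mathbb P(S=1)=1-2\gamma,\qquad \gamma=\frac1{8s+1}.
$$

*Then $\delta:=\Delta^*(M/N)$ lies in $[s/10,\;s/10+2]$, and every policy satisfies*

$$
\frac1N\sum_i\Delta_i\ge\delta+\frac1{150}\sqrt{\delta/M}.
$$

Here a device should offload exactly when its update has been in service for $s$ slots. The number of such events in a window of $s$ slots fluctuates by order $\sqrt{Ms}$. The scheduler must absorb this fluctuation by idling, aborting early or making devices wait, and each option has a cost. The proof is in Appendix C.

## V. Conclusions and Future Work

For independent devices with i.i.d. local service times and one-slot edge servers, the multi-user offloading problem reduces to single-device problems and a division of the MEC into shares. Each device can be held within $O(\sqrt{\Delta/M})$ slots of its private-MEC age $\Delta$. No smaller order is valid for all service distributions.

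The constant in Theorem 1(b) has not been optimized. The example in Theorem 3 is not geometric, and we do not know whether geometric service admits a bounded additive gap. Round-trip delay is another open case, since Lemma 2 relies on an offload producing the smallest possible age.

## References

[1] N. Sathyavageeswaran, R. D. Yates, A. D. Sarwate, and N. Mandayam, "Timely offloading in mobile edge cloud systems," *IEEE Information Theory Workshop*, 2024. arXiv:2405.07274.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] A. Arafa, R. D. Yates, and H. V. Poor, "Timely cloud computing: Preemption and waiting," *Allerton Conference*, 2019.

[4] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[5] N. Akar, I. Cosandal, and S. Ulukus, "Age of information with age-dependent server selection," arXiv:2512.18457, 2025.

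[6] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Networking*, 2018.

[7] J. Sun, L. Wang, Z. Nan, Y. Sun, S. Zhou, and Z. Niu, "Optimizing task-specific timeliness with edge-assisted scheduling for status update," arXiv:2310.18895, 2023.

[8] S. Chen, N. Yang, M. Zhang, and J. Wang, "Minimizing age of information for mobile edge computing systems: A nested index approach," arXiv:2307.01366, 2023.

[9] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[10] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

[11] D. Shah, N. S. Walton, and Y. Zhong, "Optimal queue-size scaling in switched networks," *Ann. Appl. Probab.*, 2014.

[12] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *NeurIPS*, 2023.

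[13] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, 1991.

[14] S. Zachary, "A note on insensitivity in stochastic networks," *J. Appl. Probab.*, 2007. arXiv:math/0611526.

[15] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, 2003.

[16] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, 1970.

[17] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, 1970.

## VI. Appendix

### A. Fluctuations of the Virtual Arrivals

Consider the stationary virtual system on any $G\subseteq F$, with $c=1$ and $d_i=\sqrt{m_i}$. For an interval $J=(r,r+h]$, define

$$
Z(J)=|B(r)|+\#\{\text{arrivals in }J\}-qh,
$$

where $q$ is still the sum of the $q_i$ over all of $F$.

**Lemma 5.** *If $h\ge1$, then $\|Z(J)^+\|_6\le C_K\sqrt h$.*

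*Proof.* We use three standard inequalities.

- For independent $\zeta_j\ge0$ and $x\ge0$ [15],
$$
\mathbb P\Bigl(\sum_j(\mathbb E\zeta_j-\zeta_j)\ge x\Bigr)\le\exp\Bigl(-\frac{x^2}{2\sum_j\mathbb E\zeta_j^2}\Bigr).
\tag{8}
$$
- For independent centered $\zeta_j$, Rosenthal's inequality [16] gives $\mathbb E(\sum_j\zeta_j)^6\le C[(\sum_j\mathbb E\zeta_j^2)^3+\sum_j\mathbb E\zeta_j^6]$.
- For a renewal process with increments $X$, Lorden's inequality [17] bounds the expected number of renewals in $(0,y]$ by $H(y)\le y/\mathbb EX+\mathbb EX^2/(\mathbb EX)^2-1$.

The think time of stream $i$ has mean $1/q_i$ and second moment at most $K/q_i^2$. Put $\kappa_i=q_ih$, so that $\sum_{i\in G}\kappa_i\le qh\le h$.

Condition on $B(r)=B$. Deleting the time spent in the queue can only advance arrivals. So the number of arrivals of $i\in B$ is at most an ordinary renewal count $N_i^{\rm o}$ over a time $h$. For $i\notin B$, it is at most a stationary renewal count $N_i^{\rm s}$. These counts are independent. The variables $\xi_i=N_i^{\rm s}-\kappa_i$ have mean zero, and

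$$
Z(J)\le\sum_{i\in G\setminus B}\xi_i+\sum_{i\in B}(1+N_i^{\rm o}-\kappa_i).
\tag{9}
$$

Applying (8) to $k\ge\kappa_i$ think times gives $\mathbb P(N_i^{\rm o}\ge k)\le\exp(-(k-\kappa_i)^2/(2Kk))$. Hence

$$
\|(1+N_i^{\rm o}-\kappa_i)^+\|_6\le C_K\sqrt{1+\kappa_i}.
\tag{10}
$$

The count $N_i^{\rm s}$ is nonzero with probability at most $\min(1,\kappa_i)$. Given that it is nonzero, it is stochastically at most $1+N_i^{\rm o}$. Thus $\mathbb E(\xi_i^+)^6\le C_K(\kappa_i+\kappa_i^3)$.

Counting pairs of renewals gives $\mathbb E[N_i^{\rm s}(N_i^{\rm s}-1)]=2q_i\int_0^hH(y)\,dy$. Lorden's inequality then gives $\mathbb E\xi_i^2\le2K\kappa_i$.

Now write

$$
\sum\xi_i=\sum(\xi_i^+-\mathbb E\xi_i^+)+\sum(\mathbb E\xi_i^--\xi_i^-).
$$

The first sum has $L^6$ norm at most $C_K\sqrt h$ by Rosenthal's inequality. By (8), so does the positive part of the second. With (9) and (10), the conditional $L^6$ norm of $Z(J)^+$ is at most $C_K(1+|B|)\sqrt h$. Finally, $\mathbb P(|B|\ge k)\le(3/4)^k$ by (6), so we can average over $B$. ∎

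### B. Proof of Lemma 4

Fix $i\in F$. All times in this subsection are virtual. Let $\ell$ be the power of two with $m_i/2<\ell\le m_i$, so that $\sqrt\ell\le1/\epsilon$. Divide time into *windows* $I_g=(g\ell,(g+1)\ell]$, and identify each virtual slot with its integer index. Assign each pause to the last virtual slot executed before it. Since $q\ge1/4$, each virtual slot receives at most three pauses.

*Step 1: pauses in one window.* Put $\theta_h=\frac1{25}\sqrt\ell\,(h/\ell)^{1/8}$. We claim that the number of pauses assigned to $I_g$ is at most

$$
\Gamma_g=8\sqrt\ell+4\sum_J\bigl(Z(J)-\theta_{|J|}\bigr)^+,
\tag{11}
$$

where $J$ ranges over the dyadic subintervals of $I_g$ of lengths $1,2,4,\dots,\ell$.

By Lemma 3 with $b=0$, each visit is served while it is in the virtual queue. So for any interval $J$ with integer endpoints, the number of services in $J$ is at most $Z(J)+q|J|$.

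Consider the real slots consisting of the virtual slots of $I_g$ and their pauses. Cut this sequence after each slot that ends with $D=0$. Suppose a piece contains $P\ge1$ pauses, and let $J'$ be the interval of its virtual slots up to the last pause. The debt is not truncated at zero during this span, and it exceeds $1/\epsilon$ after the last pause. If $D_0$ is the debt at the start of the piece, then

$$
qP\le D_0+Z(J')-1/\epsilon .
$$

The first piece has $D_0\le1+1/\epsilon$, and all others have $D_0=0$. The total number of pauses is therefore at most

$$
4\Bigl(1+\sqrt\ell+\sum_{J'}\bigl(Z(J')-\sqrt\ell\bigr)^+\Bigr).
$$

Each $J'$ is a disjoint union of dyadic intervals, with at most two of each length. The function $Z$ is subadditive over adjacent intervals, and $2\sum_h\theta_h\le\sqrt\ell$, where the sum is over dyadic lengths. Hence $(Z(J')-\sqrt\ell)^+$ is at most the sum of $(Z(J)-\theta_{|J|})^+$ over the dyadic parts of $J'$. The intervals $J'$ are disjoint, which proves the claim.

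Since $(z-\theta)^+\le(z^+)^3/\theta^2$, Lemma 5 shows that the $\ell/h$ terms of length $h$ in (11) have total $L^2$ norm at most

$$
\frac\ell h\cdot\frac{C_Kh^{3/2}}{\theta_h^2}\le C_K\sqrt\ell\,(h/\ell)^{1/4}.
$$

Summing over dyadic $h$ gives

$$
\mathbb E\Gamma_g^2\le C_K\ell .
\tag{12}
$$

The same bound holds when (11) is evaluated in the stationary system on $F\setminus\{i\}$.

*Step 2: pauses in one cycle.* Cycle $k$ consists of the virtual slots $\sigma_k,\dots,\sigma_{k+1}-1$. We have $P_k\le3(T_k+d_i+2N)$, and $\mathbb E\max_{k\le t}T_k^2=o(t)$. So the cycle in progress at time $t$ does not affect the rate. We split the pauses of each completed cycle into three groups, and bound the rate of the square of each group's size.

The first group belongs to slots outside the think period $(\beta_k,\alpha_{k+1})$. Visits last at least one time unit, so there are at most $2(V_k+V_{k+1})$ such slots. Each has at most three pauses. By Lemma 3, the rate for this group is at most $Cv_i\le C$.

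Call a window *interior* to cycle $k$ if its closure lies in the think period. At most two other windows meet the think period, and the pauses of the think period in those windows form the second group. Different cycles have disjoint sets of pauses. The sum of squares over cycles is therefore at most $2\sum_g\Gamma_g^2$, which has rate at most $C_K$ by (12).

The third group consists of the pauses in interior windows. For $g\le g'$, let $\mathcal E_{g,g'}$ be the event that stream $i$ is thinking at time $g\ell$ with residual time greater than $(g'-g+1)\ell$. The sum of squares for this group is at most

$$
2\sum_g\sum_{g'\ge g}\Gamma_g\Gamma_{g'}\mathbf 1\{\mathcal E_{g,g'}\}.
\tag{13}
$$

By the product form (4), given $\mathcal E_{g,g'}$, the other streams are at time $g\ell$ in the stationary law of the system on $F\setminus\{i\}$. They evolve as that system until time $(g'+1)\ell$. So (12) and Cauchy–Schwarz give

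$$
\mathbb E[\Gamma_g\Gamma_{g'}\mid\mathcal E_{g,g'}]\le C_K\ell .
$$

The stationary residual think time has mean at most $K/(2q_i)\le Km_i\le2K\ell$. Hence $\sum_{g'\ge g}\mathbb P(\mathcal E_{g,g'})\le2K$. Each $g$ thus contributes at most $C_K\ell$ to the expectation of (13). There is one window per $\ell$ slots, so this rate is also at most $C_K$. ∎

### C. Proof of Theorem 3

*Step 1: the cost of deviating from timeout $s$.* Consider the service threshold policy of [1] with $\tau=s$ in every round. By (1), its mean round length is $\bar L=10s\gamma\le5/4$, and its frequency is $\gamma/\bar L=1/(10s)=M/N$. Its age is

$$
\delta=\mathbb EY'+\frac{\mathbb EL^2}{2\bar L}=\frac s{10}+\frac32+\gamma(s-1).
$$

We show below that this equals $\Delta^*(M/N)$. Put $\lambda=5s^2$ and $g=\delta+\lambda/(10s)$, so that $g\le0.7s$. A round can start only at an age $y\in\{1,s\}$. Define its *regret*

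$$
R(y,\tau)=\mathbb E\bigl[yL+L^2/2-gL+\lambda\mathbf 1\{S>\tau\}+\bar L(Y'-y)\bigr].
$$

Substitution gives $R(y,s)=0$. The first three terms together equal $\sum_{z=0}^{\tau}\mathbb P(S>z)(y+z+1/2-g)$.

If $\tau>s$, it follows that $R(y,\tau)\ge0.3s\,\gamma(\tau-s)$. Here $\gamma(\tau-s)$ is the expected number of slots of the round with $z>s$.

If $\tau<s$, the omitted slots save at most $2\gamma\sum_{z=1}^s(s+z)=\gamma(3s^2+s)$. The term $\bar L\,\mathbb EY'$ falls by at most $5\gamma s/4$. Since $\mathbb P(S>\tau)\ge2\gamma$,

$$
R(y,\tau)\ge5s^2\bigl(\mathbb P(S>\tau)-\gamma\bigr)-4\gamma s^2\ge\tfrac12s^2\,\mathbb P(S>\tau).
$$

Call an offload *early* if it occurs at $z<s$. Sum the regret over the rounds of a block of length $t$. The terms $\bar L(Y'-y)$ telescope to zero, so

$$
\mathbb E[\text{area}+\lambda\,\#\text{offloads}]-gt\ \ge\ \mathbb E\bigl[\tfrac12s^2\,\#\text{early offloads}+0.3s\,\#\{\text{slots with }z>s\}\bigr].
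\tag{14}
$$

In particular, $\Delta+\lambda\bar p\ge g$ for every single-device policy. This proves $\Delta^*(M/N)=\delta$.

Now take any policy for the $N$ devices. Let $O_n$ be the number of devices with $z>s$ at the start of slot $n$. Let $U_n$ be the number of servers that are idle or used for an early offload in slot $n$. Form a block for each device as in Lemma 1, which adds at most $N$ offloads in total. Summing (14) and using $Ng=N\delta+\lambda M$ gives

$$
\mathbb E[\text{total area}]-N\delta t\ \ge\ 0.3s\sum_{n<t}\mathbb E[O_n+sU_n]-N\lambda .
\tag{15}
$$

*Step 2: deviations cannot be avoided.* At the start of slot $n$, let $J$ be the number of devices with $1\le z\le s-1$. Let $H$ be the number of these whose current service time is infinite. Given the history, $H$ is binomial with parameters $J$ and $1/2$.

Each of these $H$ devices either is offloaded early or reaches $z=s$ in one of the slots $n+1,\dots,n+s-1$. No other device reaches $z=s$ in those slots. Let $H'$ of them be offloaded early, and put $x=M(s-1)$. Then

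$$
O_{n+s}-O_{n+1}=H-H'-x+\sum_{j=1}^{s-1}U_{n+j},
\qquad
0\le H'\le\sum_{j=0}^{s-1}U_{n+j}.
$$

Consequently

$$
|H-x|\le O_{n+1}+O_{n+s}+\sum_{j=0}^{s-1}U_{n+j}.
\tag{16}
$$

Condition on $J$. If $J\le x$, then $\mathbb E|H-x|\ge x/2$. If $J>x$, symmetry and Khintchine's inequality give $\mathbb E|H-x|\ge\mathbb E|H-J/2|\ge\sqrt{J/12}$. In both cases the expectation is at least $\sqrt x/4$. Summing (16) over $n<t-s$ yields

$$
\sum_{n<t}\mathbb E[O_n+sU_n]\ge(t-s)\sqrt x/8 .
$$

Insert this in (15), divide by $Nt$, and let $t\to\infty$. We obtain

$$
\frac1N\sum_i\Delta_i\ge\delta+\frac3{800}\sqrt{\frac{s-1}M}.
$$

For $s\ge20$ we have $s-1\ge4\delta$, and the theorem follows. ∎
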